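\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\begin{document}

\title{Asymptotically Optimal Defense Against Smart Invaders\\ with Radial Line Sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The aim of this work is to determine how fast $n$ defenders with line sensors of length $2r$ must move to guard a disk of radius $R_0$ against smart invaders of speed $V_T$. Francos and Bruckstein gave the lower bound $V_{LB}=\pi R_0V_T/(nr)$ and a spiral pincer protocol whose critical speed exceeds it by about $V_T$. We close this gap asymptotically for protocols that, like theirs, keep the sensors radial, restore the disk repeatedly, and let invaders penetrate it only to a bounded depth. For fixed $n$, a fixed depth of at least $2r$, and $R_0/r\to\infty$, the optimal critical speed is $V_{LB}+(\kappa+o(1))V_T\sqrt{r/R_0}$, where $\kappa=\frac43\int_0^\infty e^{-\tau}\sqrt{1+\tau}\,d\tau\approx1.8386$. A new same-direction protocol attains this speed, and the matching lower bound allows arbitrary defender trajectories. We deduce the maximal defendable radius to the same precision, give an explicit protocol for finite parameters, and show that tilting the sensors lowers the constant to at most $4/3$.
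\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{his} paper seeks the lowest speed at which $n$ sweeping defenders can guard a disk of radius $R_0$. Invaders start anywhere outside the disk, know the defenders' plan, and move at a speed of at most $V_T$. Each defender carries a line sensor of length $2r$ whose center moves at a speed of at most $V_s$. An invader that touches a sensor is detected.

The problem was posed by Francos and Bruckstein \cite{fb}. Their Theorem 1 is the lower bound
\[
V_{LB}=\frac{\pi R_0V_T}{nr}.
\]
Their Theorems 5 and 6 give the critical speed and the maximal radius of a spiral pincer protocol for even $n$. For a large disk this speed is $V_{LB}+(1+o(1))V_T$. We show that neither bound is tight for radial sensors, and we find the term that follows $V_{LB}$, including its constant.

\subsection{Overview of Related Research}
Barrier patrols have been studied since the work of Koopman \cite{koopman}. McGee and Hedrick \cite{mh} guard a circular region with disk-shaped sensors that follow spiral and straight arcs. Washburn \cite{washburn} treats straight and circular barriers of guards with a capture radius. Boergens \cite{boergens} finds the optimal patrol of one such guard in a corridor over a range of speed ratios.

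For line sensors, the confinement of evaders to a disk is studied in \cite{single,swarms,spiral} by means of circular, pincer and spiral sweeps. These papers, like \cite{fb}, measure a protocol against a bound that balances swept area with the growth of the contaminated region. The same balance governs the control of moving sets \cite{bressan}. We know of no earlier result that determines the correction to this bound for the defense of a disk.

\subsection{Contributions}
The asymptotic statements below concern a fixed number of defenders, a fixed penetration depth, and $R_0/r\to\infty$.
\begin{itemize}
\item Every protocol with radial sensors needs a speed of at least $V_{LB}+(\kappa-o(1))V_T\sqrt{r/R_0}$. No symmetry, periodicity or common direction of motion is assumed.
\item The \emph{spreading ramp} process attains this speed for every $n$, even or odd. Its excess over $V_{LB}$ tends to zero, while that of the spiral pincer tends to $V_T$.
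\item We obtain the largest radius that radial sensors can defend to the same precision, and a protocol that expands the region to it.
\item The simpler \emph{steady ramp} process has an explicit sufficient speed. At the parameters used in \cite{fb} and $n=2,4,8,16$, it is lower than the spiral pincer speed.
\item If the sensors may tilt and the depth exceeds $2r$, the constant $\kappa$ can be replaced by $4/3$. For tilted sensors we prove only this upper bound.
\end{itemize}

\subsection{Paper Organization}
Section \ref{s:model} defines the task and states the main theorem. Section \ref{s:lower} proves the lower bound. Sections \ref{s:steady} and \ref{s:spread} analyze the two ramp processes. Section \ref{s:compare} compares them with pincer sweeps and with tilted sensors, and Section \ref{s:end} concludes. Two auxiliary estimates are proved in the appendices.

\section{Ramp-Based Defense}\label{s:model}
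We use polar coordinates about the center of the region and write $D(\rho)$ for the open disk of radius $\rho$. A \emph{radial protocol} consists of locally Lipschitz functions $\rho_i(t)\ge r$ and $\theta_i(t)\in\mathbb R$, for $1\le i\le n$, such that
\[
\dot\rho_i^2+\rho_i^2\dot\theta_i^2\le V_s^2\quad\text{almost everywhere.}
\]
Sensor $i$ is the segment $|\rho-\rho_i|\le r$ of the ray at angle $\theta_i$. An invader is a $V_T$-Lipschitz path that starts at time $0$ at a radius greater than $R_0$. A protocol \emph{defends $D(R_0)$ with depth $d$} if
\begin{itemize}
\item[(D1)] no undetected invader ever enters $D(R_0-d)$, and
\item[(D2)] there are arbitrarily late times at which $D(R_0)$ contains no undetected invader.
\end{itemize}
This covers the defense task of \cite{fb}. The spiral pincer is radial, gives up a ring of width less than $2r$ during each sweep, and restores the disk when the sweep ends.

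Let $V^*$ be the infimum of the speeds $V_s$ at which some radial protocol defends $D(R_0)$ with depth $d$.

\begin{thm}\label{t:main}
Fix $n\ge1$ and $d/r\ge2$. As $R_0/r\to\infty$, the optimal critical speed of radial protocols is
\[
V^*=\frac{\pi R_0V_T}{nr}+(\kappa+o(1))\,V_T\sqrt{\frac r{R_0}},\qquad
\kappa=\frac43\int_0^\infty e^{-\tau}\sqrt{1+\tau}\,d\tau .
\]
\end{thm}

Theorems \ref{t:lower} and \ref{t:upper} below are the two halves of this statement. In the proofs we choose units with $2r=1$ and $V_T=1$, and write
\[
R=\frac{R_0}{2r},\quad v=\frac{V_s}{V_T},\quad v_0=\frac{2\pi R}n,\quad
f(\tau)=\frac23\sqrt{2(1+\tau)},\quad \kappa_0=\int_0^\infty e^{-\tau}f(\tau)\,d\tau=\frac\kappa{\sqrt2}.
\]
The claim is that the critical value of $v$ is $v_0+(\kappa_0+o(1))R^{-1/2}$.

\subsection{Comparison to Related Research}
A defender that follows the invaders' wavefront drifts inward by one sensor length per sweep. In \cite{fb} it recovers this distance by a radial move, during which it sweeps no area. Our defenders recover it along a shallow ramp. A ramp of length $L$ costs a speed of order $1/L$ for the detour, and of order $L/R$ for the extra area held outside the disk. The best length is therefore of order $\sqrt R$.

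The idea of joining spiral arcs by straight ones is due to McGee and Hedrick \cite{mh}. A radial line sensor cannot hold such a ramp in place, because sloping parts of the wavefront advance faster in the radial direction than circular parts. This erosion determines $\kappa$.

Bounds that count straight-running intruders, and proofs of safety by moving barriers, appear in \cite{boergens}, where the count is credited to Washburn. We use both devices, together with the inequality that Modica and Mortola \cite{mm} applied to transition layers.

\section{A Universal Bound for Radial Sensors}\label{s:lower}
\begin{thm}\label{t:lower}
Fix $n\ge1$, $d\ge1$ and $\delta<\kappa_0$. For all sufficiently large $R$, no radial protocol with $v\le v_0+\delta R^{-1/2}$ defends $D(R)$ with depth $d$.
\end{thm}

The proof occupies this section. Suppose that the speed bound $v=v_0+\delta R^{-1/2}$, with $\delta>0$, suffices along a sequence $R\to\infty$. We show that $\delta\ge\kappa_0$. Fix $K>1$. All constants $C$ and all error terms depend only on $n,d,\delta,K$. Integrals in $\theta$ run over one turn.

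\subsection{Time Reversal and Waste}
Choose a time $T\ge(K+1)R$ as in (D2), and reverse the protocol on $[0,T]$. From now on $t$ denotes reversed time. Put $q=R-d$ and call $D(q)$ the \emph{core}.

A \emph{runner} is a $1$-Lipschitz path that avoids the sensors and starts either in $D(R)$ at time $0$, or in the core at any time. Let $\Omega_t$ be the union of the core and the positions of all runners at time $t$. This set is open, since a small translate of a runner is a runner. A runner that ends outside $\overline{D(R)}$ at time $T$ is the reversal of an invader that violates (D1) or the choice of $T$. Hence the area $A(t)=|\Omega_t|$ satisfies
\begin{equation}\label{e:ends}
A(0)=\pi R^2,\qquad A(T)\le\pi R^2 .
\end{equation}
Let $S(\theta,t)$ be the set of radii at which the ray $\theta$ meets $\Omega_t$. Write $\ell=|S|$ for its measure and $h=\sup S$. The next lemma is proved in Appendix A.

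\begin{lem}\label{l:apriori}
Let $R_1=R+5R^{9/10}$. For $0\le t\le T$ we have $\int|\ell-R|\,d\theta\le C$ and $\Omega_t\subset D(R_1)$.
\end{lem}

Defender $i$ is \emph{active} when $q-1<\rho_i<R_1+1$, and $\chi_i(t)$ is the indicator of this event. An inactive sensor is at distance at least $1/2$ from the ring $q\le\rho\le R_1$. A \emph{crossing} of a moving ray $\vartheta(t)$ is a pair $(i,t)$ with $\chi_i(t)=1$ and $\theta_i(t)\equiv\vartheta(t)\pmod{2\pi}$. By the area formula for Lipschitz functions \cite{federer}, on any time interval
\begin{equation}\label{e:count}
\int\#\{\text{crossings of the ray }\theta+\vartheta(t)\}\,d\theta=\sum_i\int\chi_i\,|\dot\theta_i-\dot\vartheta|\,dt .
\end{equation}

\begin{lem}\label{l:ray}
Let $\gamma>0$, and let $\vartheta$ be Lipschitz with $\gamma^2+R_1^2\dot\vartheta^2\le1$. If the ray $\vartheta(t)$ has $m$ crossings in $(t_1,t_2]$, then
\[
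\ell(\vartheta(t_2),t_2)\ge\ell(\vartheta(t_1),t_1)+\gamma(t_2-t_1)-m .
\]
\end{lem}
\begin{proof}
For each $\rho\in S(\vartheta(t_1),t_1)\cup(-\infty,0]$, follow the point of the moving ray at radius $(\rho+\gamma(t-t_1))_+$. Discard it when a sensor touches it outside the core. Its speed is at most $1$ up to radius $R_1$. A point that leaves the core untouched was also untouched just before, so it is a runner. Thus every retained point lies in $\Omega_t$, and in particular never reaches radius $R_1$. Points are discarded only at crossings, and each crossing discards a set of values $\rho$ of measure at most $1$.
\end{proof}

Let $N(\theta,t)$ count the crossings of the fixed ray $\theta$ during $[0,t]$. We ignore the null set of rays that carry a sensor at time $0$ or have infinitely many crossings. Define the \emph{waste}
\[
W(\theta,t)=\ell(\theta,t)-R-t+N(\theta,t),\qquad w(t)=\int W(\theta,t)\,d\theta .
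\]
Then $W(\theta,0)=0$, and $W$ is nondecreasing in $t$ by Lemma \ref{l:ray} with $\gamma=1$. Define also the \emph{unused speed}
\[
\sigma_i=v-\chi_i\rho_i|\dot\theta_i|\ge0,\qquad \sigma=\sum_i\sigma_i .
\]
The speed constraint gives
\begin{equation}\label{e:radial}
\dot\rho_i^2\le v^2-\rho_i^2\dot\theta_i^2\le2v\sigma_i .
\end{equation}
The next lemma, proved in Appendix B, says that an uneven region produces waste.

\begin{lem}\label{l:var}
For almost every $t$, $\int(\ell-R)^2d\theta\le C\big(R^{1/4}+R^{7/4}w'(t)\big)$.
\end{lem}

\subsection{The Area Budget}
\begin{lem}\label{l:budget}
$\displaystyle\int_0^Te^{-t/R}\,(R\,dw+\sigma\,dt)\le(n\delta+o(1))\sqrt R$.
\end{lem}
\begin{proof}
Fix a ray and let $q'=q-2$. Put
\[
a=\int_S\rho\,d\rho=a_++q'\ell-\tfrac12q'^2,\qquad a_+=\int_S(\rho-q')_+\,d\rho .
\]
Between crossings, $S$ increases and its supremum advances at a speed of at least $1$. Hence $a_+$ is nondecreasing there, with lower right derivative at least $h-q'$. A crossing by defender $i$ lowers $a_+$ by at most $\rho_i-q'$. Since $d\ell=dt-dN+dW$, the increments over any time interval satisfy
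\[
\Delta a\ge\int h\,dt-\sum_{\text{crossings}}\rho_i+q'\Delta W .
\]
The part of $S$ above $q$ has measure $\ell-q\le R$ and lies below $h$. So $a\le\ell^2/2+(h-\ell)(\ell-q)$, and
\[
h-\frac aR\ge\ell-\frac{\ell^2}{2R}=\frac R2-\frac{(\ell-R)^2}{2R}.
\]
Integrate over $\theta$. By the area formula, the sum over crossings becomes $\int(nv-\sigma)\,dt$. Apply Lemma \ref{l:var} and $w'\,dt\le dw$. For $E=A-\pi R^2$ we obtain the inequality of measures
\[
dE\ge\Big(\frac ER-\frac{n\delta}{\sqrt R}-CR^{-3/4}+\sigma\Big)dt+(q'-CR^{3/4})\,dw .
\]
Multiply by $e^{-t/R}$ and integrate, using $E(0)=0$ and $E(T)\le0$ from \eqref{e:ends}.
\end{proof}

\subsection{Structure of Efficient Sweeps}
Cover $[0,KR]$ by consecutive \emph{windows} of length $H=R^{1/4}$, and put $\varepsilon=R^{-1/8}$. For a window $J$, let $J^+$ be $J$ extended by one time unit at each end. Let $\Delta W(\theta)$ be the increment of $W$ over $J^+$. A window other than the first is \emph{good} if
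\[
R\int\Delta W\,d\theta+\int_{J^+}\sigma\,dt\le\varepsilon .
\]
By Lemma \ref{l:budget}, only $O(R^{5/8})$ windows are not good. Their total length is $o(R)$.

The \emph{label} of a point at radius $\rho$ and time $t$ is $\rho-R-t$. Let $y_i=\rho_i+\frac12-R-t$ be the label of the outer tip of sensor $i$.

\begin{lem}\label{l:good}
The following hold uniformly over good windows $J$.
\begin{itemize}
\item[(a)] On $J$ we have $\rho_i=(1+o(1))R$. There is a sign $\varsigma$, common to all defenders, such that
\[
\varsigma\,(\theta_i(t')-\theta_i(t))=(1+o(1))\,v(t'-t)/R\qquad\text{for }t,t'\in J,\ t'-t\ge1/v .
\]
\item[(b)] The range of each $y_i$ on $J$ has length at least $(1-o(1))H$.
\item[(c)] If $G:\mathbb R\to[0,1]$ is $K$-Lipschitz with period $1$, then for every $t\in J$,
\[
\frac v{RH}\sum_i\int_JG(y_i(s))\,ds\le(1+o(1))\int G(W(\theta,t))\,d\theta+O(1/R).
\]
\end{itemize}
\end{lem}
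\begin{proof}
\emph{Step 1: crossings of one ray.} On a fixed ray, the points followed in Lemma \ref{l:ray} with $\gamma=1$ have constant labels. A crossing whose outer tip has label $y$ discards only labels in $[y-1,y]$. So if $m$ crossings in $J$ have their labels in an interval of length $\lambda$, they discard a measure of at most $1+\lambda$ together. This gives
\begin{equation}\label{e:overlap}
m-1-\lambda\le\Delta W .
\end{equation}
Call a ray \emph{clean} if $\Delta W<1/4$. By \eqref{e:overlap}, two crossings of a clean ray in $J$ have labels more than $3/4$ apart.

Call a time \emph{solid} for the ray if $h=\ell$. At any other time, $S$ grows both at its top and into its holes, so $W$ has lower right derivative at least $1$. Hence on a clean ray every open unit subinterval of $J^+$ contains a solid time.

Put $Y=\ell-R-t=W-N$. Let $t_1<t_2$ be solid times in $J^+$ on a clean ray. Suppose that the crossings in $(t_1,t_2]$ have labels $y_{(1)}\ge\dots\ge y_{(m)}$, with $m\ge1$. Their unit intervals cover $[Y(t_2),Y(t_1)]$. This interval has length $m-\beta$, where $\beta=W(t_2)-W(t_1)<1/4$. Its part above $y_{(j)}$ is covered by $j-1$ of the unit intervals, and its part below $y_{(j)}-1$ by $m-j$ of them. Therefore
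\begin{equation}\label{e:tile}
0\le y_{(j)}-Y(t_1)+j-1\le\beta .
\end{equation}
Taking $t_1$ before $J$ and $t_2$ after $J$ shows that every crossing label $y$ of a clean ray in $J$ satisfies
\begin{equation}\label{e:phase}
\operatorname{dist}\big(y-W(\theta,t),\mathbb Z\big)\le\Delta W\qquad\text{for all }t\in J .
\end{equation}
Inequality \eqref{e:tile} also gives $Y(t_2)+\frac34<y_{(j)}<Y(t_1)+\frac14$. Consider crossings of a clean ray at times $t$ and $t'\ge t+2$ in $J$, with labels $y$ and $y'$. Choose solid times $s\in(t,t+1)$ and $s'\in(t'-1,t')$. Then $y-y'>Y(s)-Y(s')+\frac12$, so
\begin{equation}\label{e:order}
y-y'>\#\{\text{crossings of the ray in }[t+1,t'-1]\}.
\end{equation}

\emph{Step 2: no defender turns back.} A defender is inactive for a time of at most $\varepsilon/v$ in $J$. Hence $q-2\le\rho_i\le R_1+2$, which is the first claim in (a). The angle it travels while inactive is $O(\varepsilon/R)$. Thus, apart from a set of angles of measure $O(\varepsilon/R)$, each ray is clean and meets no inactive defender during $J$. Call such rays \emph{regular}.

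Let $I\subset J$ be an interval of length at most $3/v$. By \eqref{e:radial} and the Cauchy--Schwarz inequality, $y_i$ varies by at most $\sqrt{6\varepsilon}+3/v=o(1)$ on $I$. By \eqref{e:overlap}, defender $i$ then crosses each ray at most $1+2\Delta W$ times during $I$.

Put $x_i=R\theta_i$. Its total variation on $I$ is $v|I|+o(1)$, because $\int_J\sigma_i\,dt\le\varepsilon$. Integrating the bound $1+2\Delta W$ shows that this variation exceeds the length of the range of $x_i$ by $o(1)$. The absolute displacement of a real function is at least twice the length of its range minus its variation. So $x_i$ is displaced by $\pm v|I|+o(1)$ over $I$. By continuity in $I$, the sign is the same for all $I$ with $1/v\le|I|\le3/v$. Subdividing longer intervals proves (a) with a sign $\varsigma_i$ that may still depend on $i$.

\emph{Step 3: the signs agree.} Suppose that $\varsigma_1=1$ and $\varsigma_2=-1$. Within time $n$ of the middle of $J$, the two defenders lie on a common ray. Choose the lifts of their angles so that $x_1=x_2=x^*$ at that time. For each integer $j$ with $|j|\le2v$, pick a regular ray with $R\theta\in[x^*+j,x^*+j+1]$. Pick times $t^1_j,t^2_j\in J$ at which $\theta_1$ and $\theta_2$ equal this value of $\theta$.

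The numbers $y_1(t^1_j)-y_2(t^2_j)$ exceed $3/4$ in absolute value. Consecutive ones differ by $o(1)$, because $|t^i_{j+1}-t^i_j|\le3/v$. So they all have the same sign. But $t^1_j-t^2_j$ equals $4+o(1)$ at the largest $j$ and $-4+o(1)$ at the smallest. By \eqref{e:order}, the signs at these two ends are opposite. This contradiction proves (a).

\emph{Step 4: proof of (b) and (c).} Fix a regular ray, and let $t,t'$ be its first and last crossing times by defender $i$ in $J$. We have $v/R=2\pi/n+o(1)$. By (a), each defender crosses the ray at least $(1-o(1))H/n$ times in $[t+1,t'-1]$. Now \eqref{e:order} gives (b).

By (a), all times in $J$ at which $\theta_i$ takes a given real value lie within $1/v$ of each other. By Step 2, each ray therefore has at most $(1+o(1))H(1+2\Delta W)$ crossings in $J$. Each of their labels satisfies
\[
G(y)\le\min\{1,\ G(W(\theta,t))+(K+4)\Delta W\}.
\]
This follows from \eqref{e:phase} on clean rays and from $\Delta W\ge1/4$ on the others. Summing over crossings and integrating over $\theta$ yields
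\[
\sum_i\int_J\chi_i|\dot\theta_i|\,G(y_i)\,ds\le(1+o(1))H\int\big(G(W)+(K+6)\Delta W\big)\,d\theta .
\]
Since $v=\sigma_i+\chi_i\rho_i|\dot\theta_i|$ and $J$ is good, (c) follows.
\end{proof}

\subsection{The Critical Speed Bound}
\begin{proof}[Proof of Theorem \ref{t:lower}]
Let $t=\tau R$ lie in a good window $J$, with $1/K\le\tau\le K$. We derive two estimates, both uniform in $t$.

\emph{The cost of erosion.} For $0<z<1$, put
\[
\gamma=1-\frac zt,\qquad \omega=\frac{\sqrt{1-\gamma^2}}{R_1}=\frac{1+o(1)}R\sqrt{\frac{2z}t}.
\]
Rotate all rays with angular velocity $\dot\vartheta=\varsigma\omega$ during each good window, and hold them still otherwise. Let $N'(\theta)$ count the crossings in $[0,t]$ of the moving ray that ends at angle $\theta$. Lemma \ref{l:ray} gives $\ell(\theta,t)\ge R+t-z-N'(\theta)$ for almost every $\theta$. Since $N$ and $N'$ are integers, this means $\lfloor W+z\rfloor\ge N-N'$. By \eqref{e:count},
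\[
\int\lfloor W+z\rfloor\,d\theta\ge\sum_i\int_0^t\chi_i\big(|\dot\theta_i|-|\dot\theta_i-\dot\vartheta|\big)\,ds .
\]
The integrand is always at least $-\omega$. It equals $\omega$ when the window is good, $\chi_i=1$ and $\varsigma\dot\theta_i\ge\omega$. By Lemma \ref{l:good}(a), on a good window $\varsigma\dot\theta_i$ is at most $(1+o(1))v/R$ and has mean $(1+o(1))v/R$. So these conditions fail only for a time $o(t)$, and
\begin{equation}\label{e:erosion}
\int\lfloor W(\theta,t)+z\rfloor\,d\theta\ge(n-o(1))\sqrt{2z\tau/R}.
\end{equation}

\emph{The cost of the ramps.} Let $G$ have period $1$, with $G(u)=\min\{u,(1-u)/\tau\}$ on $[0,1]$. Then $\int_0^1\sqrt{2G}\,du=f(\tau)/(1+\tau)$. As in \cite{mm}, we use
\[
\frac vRG(y_i)+\frac{\dot y_i^2}{2v}\ge\sqrt{\frac{2G(y_i)}R}\,|\dot y_i| .
\]
By Lemma \ref{l:good}(b), the mean of the right side over $J$ is at least $(1-o(1))R^{-1/2}f(\tau)/(1+\tau)$. Since $\dot y_i=\dot\rho_i-1$, inequality \eqref{e:radial} gives
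\[
\frac{\dot y_i^2}{2v}\le(1+R^{-1/4})\sigma_i+O(R^{-3/4}).
\]
Summing over $i$ and using Lemma \ref{l:good}(c), we obtain
\begin{equation}\label{e:ramps}
\int G(W(\theta,t))\,d\theta+\frac1H\int_J\sigma\,ds\ge\frac{n-o(1)}{\sqrt R}\cdot\frac{f(\tau)}{1+\tau}.
\end{equation}

\emph{Combining the costs.} Every $u\ge0$ satisfies
\[
u=G(u)+\frac{1+\tau}\tau\int_0^{\tau/(1+\tau)}\lfloor u+z\rfloor\,dz .
\]
Indeed, on $[0,1)$ the integral equals $(u-\frac1{1+\tau})_+$, and adding $1$ to $u$ adds $1$ to both sides. Moreover,
\[
\frac{1+\tau}\tau\int_0^{\tau/(1+\tau)}\sqrt{2z\tau}\,dz=\frac{\tau f(\tau)}{1+\tau}.
\]
Apply the identity to $u=W(\theta,t)$ and use \eqref{e:erosion} and \eqref{e:ramps}. The result is
\[
w(t)+\frac1H\int_J\sigma\,ds\ge(n-o(1))\frac{f(\tau)}{\sqrt R}.
\]
Multiply by $e^{-t/R}$ and integrate over the good windows in $[R/K,KR]$. The weight changes by a factor $1+o(1)$ within a window. Integration by parts gives $\int_0^Te^{-t/R}w\,dt\le\int_0^Te^{-t/R}R\,dw$. Lemma \ref{l:budget} therefore yields
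\[
\delta\ge\int_{1/K}^Ke^{-\tau}f(\tau)\,d\tau .
\]
Since $K$ is arbitrary, $\delta\ge\kappa_0$.
\end{proof}

\section{Steady Ramp Sweep Process}\label{s:steady}
\subsection{The Defense Task and Critical Speed Analysis}
We also design our protocols in reversed time. Given a motion of the sensors, a family of compact sets $P_t$ is an \emph{enclosure} if no $1$-Lipschitz path that avoids the sensors can leave it. When the motion is played backwards, no undetected invader can enter it.

\begin{lem}\label{l:encl}
Let $\varrho>0$. Let $F(\theta,t)$ be locally Lipschitz and nonincreasing in $\theta$, with
\begin{equation}\label{e:front}
F(\theta+2\pi/n,t)=F(\theta,t)-1,\qquad F_t\ge\sqrt{1+F_\theta^2/\varrho^2}\quad\text{almost everywhere.}
\end{equation}
Let $\Theta$ be Lipschitz with $F(\Theta(t),t)\ge\varrho+1$. Place radial sensors at the angles $\Theta+2\pi j/n$, with their outer tips at radius $F(\Theta,t)$. Let $P_t$ be the union of the set
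\[
\{\rho\le F(\theta,t),\ \Theta\le\theta\le\Theta+2\pi/n\}
\]
and its rotations by multiples of $2\pi/n$. Then $P_t$ is an enclosure. It lies between the closed disks through the inner and the outer tips.
\end{lem}
\begin{proof}
The last claim follows from the monotonicity of $F$. The boundary of $P_t$ consists of the sensors and $n$ copies of the arc $\rho=F$. A path that avoids the sensors can leave only through the interior of an arc. Just after its last contact with that arc we would have $\rho>F\ge\varrho$. There the Cauchy--Schwarz inequality gives
\[
\frac d{dt}(\rho-F)=\dot\rho-F_\theta\dot\theta-F_t\le0,
\]
which is a contradiction. If $F$ is not smooth, mollify it to see that $\rho-F$ is nonincreasing. Mollification preserves \eqref{e:front} by convexity.
\end{proof}

The next lemma lets the defenders enter a periodic regime from the initial disk.

\begin{lem}\label{l:start}
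Let an enclosure $P_t\subset D(R+2)$, $t\in\mathbb R$, and its sensor motion be periodic up to rotation, with speed at most $v$. Suppose that $P_0\supset D(R)$. Suppose also that, for some $R_2\ge R$ and some $t_0$, we have $P_{t_0}\subset\overline{D(R_2)}$ and $P_t\supset D(R_2-d)$ for all $t$. Then rescaled copies of the motion defend $D(R)$ with depth $d$ at any speed greater than $v$.
\end{lem}
\begin{proof}
Fix $\eta>0$. Let $\mu(t)$ increase from $R/R_2$ to $1$ at the rate $\eta/(R+2)$ and then stay constant. Define $s(0)=t_0$ and $\dot s=-(1+\eta)/\mu$. At time $t$, use the configuration of time $s(t)$ scaled by $\mu(t)$. The defenders' speed is at most $(1+\eta)v+\eta$, and the actual sensors contain the scaled ones.

For an invader $x(t)$, the path $x/\mu$ has speed at most $1$ with respect to $s$ while it lies in $D(R+2)$. It starts outside $P_{t_0}$, so it stays outside $P_{s(t)}$ until it is detected. Since $\mu(R_2-d)\ge R-d$, condition (D1) holds. Condition (D2) holds by periodicity once $\mu=1$.
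\end{proof}

In the steady ramp process, each defender spends a fraction $p$ of every sweep on a ramp and follows a circular wavefront for the rest.

\begin{thm}\label{t:steady}
Let $n\ge1$, $R>1$, $0<p<1$ and $v>\max\{1,1/p-1\}$. Put
\[
v_1=\sqrt{v^2-(1/p-1)^2},\qquad v_2=\sqrt{v^2-1},\qquad
c=\Big(\frac{pv_1}{1-p}+v_2\Big)\ln\frac{R+\frac12}{R-\frac12+p}-\frac{2\pi}n .
\]
Suppose that $0<c<\min\{v_1,v_2\}/(R+\frac12)$ and
\begin{equation}\label{e:steady}
c^2+2pc\Big(\frac{v_1}{R+\frac12}-c\Big)\ge\frac1{(R-1+p)^2}.
\end{equation}
Then a radial protocol defends $D(R)$ with depth $1$ at any speed greater than $v$.
\end{thm}
\begin{proof}
For $0\le t\le1$, put the sensor centers at radius $\rho=R-\frac12+t+(1-t/p)_+$. Let $\Theta(0)=0$, with $\rho\dot\Theta=v_1$ on $[0,p]$ and $\rho\dot\Theta=v_2$ on $[p,1]$. The speed is $v$, and $\Theta(1)=2\pi/n+c$. Repeat this motion with period $1$, up to rotation.

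Since $\dot\Theta>c$, we may define $U$ on $[0,2\pi/n]$ by $U(\Theta(t)-ct)=(1-t/p)_+$. Extend it by $U(\theta+2\pi/n)=U(\theta)-1$, and set $F=R+t+U(\theta-ct)$. The outer tips are then at radius $F(\Theta,t)\ge R+p$.

Take $\varrho=R-1+p$. Where $U'=0$, the inequality in \eqref{e:front} is clear. Elsewhere it reads $c^2+2c/|U'|\ge\varrho^{-2}$. This follows from \eqref{e:steady}, because $1/|U'|=p(\dot\Theta-c)$. Apply Lemma \ref{l:encl}, and then Lemma \ref{l:start} with $t_0=p$ and $R_2=R+p$.
\end{proof}

\subsection{Numerical Examples}
The table uses the parameters $R_0=100$, $r=10$ and $V_T=1$ of \cite{fb}, so $R=5$. The pincer speeds solve \eqref{e:pincer} below. The pairs $(v,p)$ satisfy the hypotheses of Theorem \ref{t:steady} and have not been optimized.
\begin{center}
\begin{tabular}{c|c|c|c|c|c}
$n$ & $V_{LB}$ & spiral pincer & steady ramp $v$ & $p$ & the two sides of \eqref{e:steady}\\\hline
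2 & 15.71 & 16.72 & 16.40 & 0.22 & $0.069>0.056$\\
4 & 7.85 & 8.86 & 8.50 & 0.45 & $0.060>0.050$\\
8 & 3.93 & 4.90 & 4.50 & 0.90 & $0.055>0.042$\\
16 & 1.96 & 2.89 & 2.50 & 0.90 & $0.047>0.042$
\end{tabular}
\end{center}

\section{Spreading Ramp Sweep Process}\label{s:spread}
To match Theorem \ref{t:lower}, we let the shape of the ramp change over a cycle whose number of sweeps is of order $R$.

\subsection{The Defense Task and Critical Speed Analysis}
\begin{thm}\label{t:upper}
Fix $n\ge1$ and $\delta>\kappa_0$. For all sufficiently large $R$, a radial protocol with speed $v=v_0+\delta R^{-1/2}$ defends $D(R)$ with depth $1$.
\end{thm}
\begin{proof}
\emph{The ramp profile.} For $\tau>0$, put $b=b(\tau)=\sqrt{2(1+\tau)}$ and $s=b/(1+\tau)$. Define
\[
U(x,\tau)=\begin{cases}1-x^2/(2\tau),&0\le x\le s\tau,\\ (b-x)_+^2/2,&x\ge s\tau .\end{cases}
\]
This function is $C^1$, decreases from $1$ to $0$, and has $|U_x|\le s$. On the first piece $U_\tau=U_x^2/2$, and on the second $U_\tau=s|U_x|/2$. Direct integration gives $\int U\,dx=s(1+2\tau)/3$ and $\int U_x^2\,dx=2s/3$. Hence
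\begin{equation}\label{e:profile}
\tfrac12U_x^2\le U_\tau\le1,\qquad \int_0^\infty\big(U+\tfrac12U_x^2\big)\,dx=f(\tau).
\end{equation}
Since $\delta>\kappa_0$, we can fix $K$ so large that
\begin{equation}\label{e:K}
e^K\int_0^Ke^{-\tau}(f(\tau)-\delta)\,d\tau+b(K)<0 .
\end{equation}

\emph{The motion.} Let $\varrho=R-1$ and $0\le t\le(K+1)R$. For $k\in\mathbb Z$ and $2\pi k/n\le\theta\le2\pi(k+1)/n$, set
\[
F(\theta,t)=R+\frac3v+t-k+U\Big(\frac\varrho{\sqrt R}\Big(\theta-\frac{2\pi k}n\Big),\frac{t+1}R\Big).
\]
Each ramp has angular width $O(R^{-1/2})$, so the pieces join to a $C^1$ function when $R$ is large. By \eqref{e:profile}, this function satisfies \eqref{e:front}. Define
\[
\Theta(0)=0,\qquad \dot\Theta=\frac{\bar v}{\sqrt{\rho^2+F_\theta^2}},\qquad \rho=F(\Theta,t)-\tfrac12,\qquad \bar v=\sqrt{v^2-2}.
\]
The squared speed of a sensor center is $\bar v^2+F_t^2+2F_tF_\theta\dot\Theta$. This is at most $v^2$, because $F_\theta\le0$ and $1\le F_t\le1+1/R$. We stop the motion when the outer tips first reach radius $R$. Until then, Lemma \ref{l:encl} applies.

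\emph{The motion stops.} Suppose that it does not stop during sweeps $0,\dots,k_1$, where $k_1=\lfloor KR\rfloor$. Sweep $k$ begins at the time $t_k$ at which $\Theta=2\pi k/n$. Put $\lambda_k=3/v+t_k-k$. During sweep $k$,
\[
\rho=R-\tfrac12+\lambda_k+(t-t_k)+U .
\]
Since the motion has not stopped, $\lambda_k>-1$. Assume inductively that $\lambda_k\le1$. We have $F_\theta^2\le2R$, so $\dot\Theta=2\pi/n+O(1/R)$ while $t-t_k\le2$. The sweep thus lasts $1+O(1/R)$, and the mean of $t-t_k$ with respect to $\Theta$ is $\frac12+O(1/R)$. By \eqref{e:profile},
\[
\bar v\,(t_{k+1}-t_k)\le\int\Big(\rho+\frac{F_\theta^2}{2\varrho}\Big)d\Theta=\frac{2\pi}n(R+\lambda_k)+\frac{f(k/R)+\epsilon_k}{\sqrt R}.
\]
Here and below, $\epsilon_k$ denotes an error that is bounded and tends to $0$ uniformly for $k/R$ bounded away from $0$. This holds because the second argument of $U$ is $k/R+O(1/R)$ throughout the sweep.

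We have $t_{k+1}-t_k=1+\lambda_{k+1}-\lambda_k$ and $\bar v=2\pi R/n+\delta R^{-1/2}+O(1/R)$. Therefore
\[
\lambda_{k+1}\le\Big(1+\frac1R\Big)\lambda_k+\frac n{2\pi R^{3/2}}\big(f(k/R)-\delta+\epsilon_k\big).
\]
Since $\lambda_0=O(1/R)$, iteration gives $\lambda_{k+1}\le CR^{-1/2}$, which closes the induction. It also gives
\[
\lambda_{k_1}\le\frac n{2\pi\sqrt R}\Big(e^K\int_0^Ke^{-\tau}(f(\tau)-\delta)\,d\tau+o(1)\Big).
\]
In sweep $k_1$, the defenders reach the foot of the ramp, where $U=0$, after a time $n(b(K)+o(1))/(2\pi\sqrt R)$. By \eqref{e:K}, their outer tips are then below radius $R$. This is a contradiction.

\emph{The protocol.} Play the stopped motion backwards, and call this a cycle. At its start the enclosure lies in $\overline{D(R)}$. It contains $D(R-1)$ throughout, and it contains $\overline{D(R+3/v)}$ at the end. The defenders then return radially to their starting radius, which takes a time of at most $2/v$. After this move $\overline{D(R+1/v)}$ is still free of undetected invaders. A rotated copy of the cycle can now begin, and repetition gives (D1) and (D2).
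\end{proof}

Theorems \ref{t:lower} and \ref{t:upper} together prove Theorem \ref{t:main}.

\subsection{The Maximal Expansion Task}
\begin{thm}\label{t:radius}
Fix $n\ge1$ and $d/r\ge2$. As $V_s/V_T\to\infty$, the supremum of the radii that radial protocols defend with depth $d$ is
\[
\bar R=\frac{nrV_s}{\pi V_T}-(\kappa+o(1))\,r\sqrt{\frac{nV_T}{\pi V_s}} .
\]
A radius of this form can be reached in finite time from any smaller initial radius $R_0\ge2r$, and then defended, while $D(R_0-2r)$ stays free of undetected invaders.
\end{thm}
\begin{proof}
For $\delta>0$, the function $2\pi R/n+\delta R^{-1/2}$ is increasing for large $R$. It equals $v$ at
\[
R_\delta=\frac{nv}{2\pi}-(\delta+o(1))\sqrt{\frac n{2\pi v}} .
\]
If $\delta<\kappa_0$, Theorem \ref{t:lower} excludes every $R\ge R_\delta$. If $\delta>\kappa_0$, Theorem \ref{t:upper} defends $R=R_\delta$. Restoring the units gives the formula.

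For the expansion, scale the cycle for $R=R_\delta$ in space and time by a factor $\mu\le1$, starting with $\mu R$ equal to the initial radius. Speeds are unchanged, and the actual sensors contain the scaled ones. Their centers stay at radius at least $\mu(R-\frac12)\ge\frac12$. After one cycle and the radial return, the closed disk of radius $\mu(R+1/v)$ is free. So $\mu$ can be replaced by $\min\{1,\mu(1+1/(vR))\}$, which only shortens the return. After finitely many cycles $\mu=1$.
\end{proof}

\section{Comparison to Pincer Strategies and to Tilted Sensors}\label{s:compare}
In our units, Theorems 5 and 6 of \cite{fb} relate the speed and the radius of the spiral pincer by
\begin{equation}\label{e:pincer}
\sqrt{v^2-1}\,\ln\frac{R+\frac12}{R+\frac12-\frac v{v+1}}=\frac{2\pi}n .
\end{equation}
For fixed $n$ and large $R$, the left side is $(v-1+O(1/R))/R$. This gives the following comparison.
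\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|c|c}
 & critical speed minus $V_{LB}$ & $nrV_s/(\pi V_T)$ minus maximal radius\\\hline
spiral pincer \cite{fb} & $(1+o(1))V_T$ & $(1+o(1))\,nr/\pi$\\
spreading ramp & $(\kappa+o(1))V_T\sqrt{r/R_0}$ & $(\kappa+o(1))\,r\sqrt{nV_T/(\pi V_s)}$
\end{tabular}
\end{center}
In \cite{fb}, pincers outperform the same-direction protocols considered there. Lemma \ref{l:good}(a) shows that the ranking is reversed near the optimum. Any successful radial protocol with speed $V_{LB}+O(V_T\sqrt{r/R_0})$ moves all defenders in a common direction for all but a vanishing fraction of the last $KR$ time units before a late restoration of the disk.

Finally, the radial assumption cannot be dropped from Theorem \ref{t:main}. Sensors held normal to their path can keep a ramp in place. The following construction adapts the spiral-and-straight pattern of \cite{mh} to line sensors.

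\begin{thm}\label{t:tilt}
Fix $n\ge1$ and $d/r>2$. As $R_0/r\to\infty$, line sensors tilted from the radial direction by an angle $o(1)$ can defend $D(R_0)$ with depth $d$ at the speed $V_{LB}+(\frac43+o(1))V_T\sqrt{r/R_0}$.
\end{thm}
\begin{proof}
Fix $\eta>0$. By smoothing $(\sqrt2-x)_+^2/2$, choose a smooth nonincreasing function $U$ on $[0,\infty)$ that equals $1$ near $0$, has compact support, and satisfies $\int(U+U'^2/2)\,dx\le f(0)+\eta$. Let $R'=R+C/R$, with $C$ chosen below. The arc
\[
\rho=R'-\tfrac12+\frac{n\theta}{2\pi}+U(\sqrt R\,\theta),\qquad 0\le\theta\le2\pi/n,
\]
and its rotations form a smooth closed curve. Its curvature is $O(1/R)$, and its normal is within an angle $O(R^{-1/2})$ of the radial direction. The arc has length
\[
\Lambda\le\int\Big(\rho+\frac{\rho_\theta^2}{2\rho}\Big)d\theta\le v_0+\frac{f(0)+\eta}{\sqrt R}+O(1/R).
\]
Near the curve, use the arclength $s$ and the outward normal distance $\xi$ as coordinates. Put $v=\sqrt{\Lambda^2+4}$, and let the sensors be the segments $|\xi|\le\frac12$ at $s=vt+j\Lambda$. Let $P_t$ be bounded by the sensors and the arcs
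\[
\xi=\tfrac12-\frac{s-vt-j\Lambda}\Lambda,\qquad 0\le s-vt-j\Lambda\le\Lambda .
\]
In the strip $|\xi|\le1$, a path of speed at most $1$ has $\dot\xi^2+\dot s^2/4\le1$. Hence $\dot\xi+\dot s/\Lambda\le v/\Lambda$, and $P_t$ is an enclosure by the argument of Lemma \ref{l:encl}.

The point $(s,\xi)$ has radius $\rho(s)+\xi+O(1/R)$, and $s/\Lambda=n\theta/(2\pi)+O(1/R)$ along the curve. The boundary arc with $j=0$ therefore has radius
\[
R'+vt/\Lambda+\hat U(s)+O(1/R).
\]
Here $\hat U=U(\sqrt R\,\theta)$ on $[0,\Lambda]$, extended by $\hat U(s+\Lambda)=\hat U(s)-1$. For large $C$ we get $P_0\supset D(R)$, and the outer tips always have radius at least $R$. Since $\hat U$ is nonincreasing, the radii of the boundary of each $P_t$ span at most $1+O(1/R)<d$.

Apply Lemma \ref{l:start}, with $t_0$ a time at which the largest radius of $P_t$ is minimal and $R_2$ that radius. Since $v=\Lambda+O(1/R)$, $\sqrt2f(0)=4/3$ and $\eta$ is arbitrary, the theorem follows.
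\end{proof}

\section{Conclusions and Future Research Directions}\label{s:end}
For a fixed team with radial line sensors and a fixed penetration depth of at least $2r$, the optimal critical speed for a large disk exceeds $V_{LB}$ by $(\kappa+o(1))V_T\sqrt{r/R_0}$. The excess pays for the ramps on which defenders regain lost radius, and for the erosion of those ramps.

Several questions remain open. We have no matching lower bound for tilted or disk-shaped sensors. Our asymptotic estimates are not uniform in $n$, so teams that grow with the region need a separate analysis. We have also not optimized the time needed for the maximal expansion.

\section*{Appendix A}
This appendix proves Lemma \ref{l:apriori}.

\emph{The area bound.} For small $\eta>0$, let $Z$ be the set of points within distance $\eta$ of some sensor at some time in $[t,t+\eta]$. During this time each sensor stays in a polar rectangle of area $v\eta+O(\eta^2)$ and perimeter $2+O(\eta)$. Hence $|Z|\le n(v+2)\eta+O(\eta^2)$. These error terms may depend on $v$, but not on $t$.

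From any point of $\Omega_t\setminus Z$, a runner can move a distance up to $\eta$ in any direction. The planar Brunn--Minkowski inequality $|X+X'|^{1/2}\ge|X|^{1/2}+|X'|^{1/2}$ \cite{federer} gives
\[
A(t+\eta)\ge A(t)-|Z|+2\eta\sqrt{\pi(A(t)-|Z|)} .
\]
If $2\sqrt{\pi A(t)}\ge n(v+3)$, then $A(t+\eta)\ge A(t)$ for all sufficiently small $\eta$, uniformly in $t$. Iteration gives $A(T)\ge A(t)>\pi R^2$, contrary to \eqref{e:ends}. Thus $A(t)\le\pi R^2+CR$ for all $t$. Since $\ell\ge q$ and
\[
\int(\ell-q)\,d\theta\le\frac{A(t)-\pi q^2}q\le C,
\]
the first claim follows.

\emph{The radius bound.} Put $M=R^{9/10}$. Suppose that a runner reaches radius $R+5M$. During the preceding time interval $I$ of length $M$, its radius is at least $R+4M$.

Let $\ell^*=|S\cap[0,R+M]|$. On a fixed ray, $\ell^*$ drops by at most $1$ each time a defender with $q-1<\rho_i<R+M+1$ passes. Between such passes it is nondecreasing, and it grows at a rate of at least $1$ unless $\ell^*=R+M$. By the first claim, the rays with $\ell^*=R+M$ have measure at most $C/M$ at any time, and $\int\ell^*d\theta$ changes by at most $C$ over $I$.

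Let $t_{\rm far}$ be the total time that the defenders spend at radii of at least $R+M+1$ during $I$. The area formula gives
\[
C\ge\Big(2\pi-\frac CM\Big)M-\frac v{q-1}\,(nM-t_{\rm far}).
\]
Since $nv/(q-1)=2\pi+O(1/R)$, it follows that $t_{\rm far}\le C$.

Take $\lfloor R^{7/30}\rfloor$ nonoverlapping subintervals of $I$ of length $R^{2/3}$. If a defender reaches radius $R+2M$ in one of them, that subinterval contributes at least $(M-1)/v$ to $t_{\rm far}$. This contribution is of order $R^{-1/10}$. So for large $R$ there is a subinterval in which no defender reaches that radius. During it the runner can reach every point of a disk of radius $R^{2/3}$ that lies outside $D(R+3M)$. Then $A\ge\pi q^2+\pi R^{4/3}$, which contradicts the area bound.\qed

\section*{Appendix B}
This appendix proves Lemma \ref{l:var}. Let $t$ be a point of differentiability of $w$ and a Lebesgue point of every $\dot\theta_i$. Put $\omega=R^{-7/4}$ and $\gamma=1-4R^2\omega^2$, so that $\gamma^2+R_1^2\omega^2\le1$. We let $\eta\to0$ with $R$ fixed.

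Consider the ray that turns uniformly from $\theta-\omega\eta$ to $\theta$ during $(t,t+\eta]$. Let $N'(\theta)$ count its crossings, and let $N''(\theta)$ count those of the fixed ray $\theta$ in the same interval. Lemma \ref{l:ray} and the definition of $W$ give
\[
\ell(\theta-\omega\eta,t)-\ell(\theta,t)\le W(\theta,t+\eta)-W(\theta,t)+(1-\gamma)\eta+N'(\theta)-N''(\theta).
\]
For small $\eta$, a defender that is inactive at time $t$ does not touch the ring $q\le\rho\le R_1$. It discards no points in the proof of Lemma \ref{l:ray}, so we may omit it from both counts. The other defenders remain active.

Since $t$ is a Lebesgue point, the total variation of an active defender's angle relative to either ray exceeds its absolute displacement by $o(\eta)$. Its contributions to $N'$ and $N''$ are therefore within $o(\eta)$ in $L^1$ of the indicators of two arcs. These arcs run to $\theta_i(t+\eta)$ from $\theta_i(t)+\omega\eta$ and from $\theta_i(t)$, respectively. Hence $\|N'-N''\|_1\le n\omega\eta+o(\eta)$.

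The left side of the displayed inequality has integral zero, so its $L^1$ norm is twice the integral of its positive part. Dividing by $\omega\eta$ and letting $\eta\to0$ shows that the essential total variation of $\ell(\cdot,t)$ is at most
\[
2\big(w'(t)/\omega+8\pi R^2\omega+n\big)\le C\big(R^{1/4}+R^{7/4}w'(t)\big).
\]
Since $\|\ell-R\|_1\le C$, the same bound holds for $\|\ell-R\|_\infty$, with a larger constant. The lemma follows from $\int(\ell-R)^2d\theta\le\|\ell-R\|_1\|\ell-R\|_\infty$.\qed

\end{document}
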